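\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Rn}{\widehat{R}_n}
\newcommand{\avg}{\frac1T\sum_{t=1}^T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{\textbf{Sharp Edge Thresholds for Recursive Ensembles:\\
Convergence, Induced Regularization, and the Golden Ratio}}
\author{Claude}
\date{Autonomous unpublished manuscript}

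\begin{document}

\maketitle

\begin{abstract}
This paper determines what an ensemble can learn when it evolves by a fixed linear recursion and receives one weak learner per round. \citet{Fokoue} asserts that spectrally stable second-order recursions with summable steps converge to a Tikhonov-regularized risk minimizer, and that steps decaying at the golden ratio stabilize the Fibonacci recursion. Both assertions fail as stated. We replace them by necessary and sufficient conditions, valid for every order and all real coefficients.

The conditions involve an edge-adjusted spectral radius $\rho_\theta$, where the edge $\theta$ is the cosine that the learner guarantees with its target. Bounded ensembles whose averages reach the regularized minimizer can be guaranteed exactly when $\rho_\theta<1$. The ensembles themselves can be made to converge exactly when, in addition, the coefficients sum to one, and then $\rho_\theta$ is the minimax linear rate. Otherwise the recursion induces a Tikhonov penalty, which gives the minimax long-run squared-error risk exactly for isotropic designs. The lower bounds apply to all adaptive choices of targets and steps. We also prove oracle inequalities for convex Lipschitz losses.

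For the Fibonacci recursion the threshold is $\theta^2>1/\varphi$, with $\varphi$ the golden ratio, and the minimax relative mean-square error of the ensembles is $\min\{1,(1-\theta^2)/\theta^4\}$.
\end{abstract}

\tableofcontents

\section{Introduction and Position in the Literature}

Boosting builds a predictor by adding one base learner at a time \citep{Freund,Friedman}. Recursive ensembles give this process a memory:
\begin{equation}\label{eq:rec}
F_t=a_1F_{t-1}+\dots+a_mF_{t-m}+\eta_th_t\quad(t\ge1),\qquad F_t=0\quad(t\le0).
\end{equation}
Ordinary boosting, shrinkage, heavy-ball momentum and the Fibonacci rule $a_1=a_2=1$ are all of this form. The recursion propagates the errors of the base learners along with their useful part. We ask how accurate the learners must be for a given recursion to work, and how well it can then perform.

\subsection{Position of the Present Paper}

Three lines of work lead to this question.

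\begin{itemize}
\item \textbf{Recursive ensembles.} Theorem~4.1 of \citet{Fokoue} treats $m=2$. It assumes a companion matrix with spectral radius $\rho(A)<1$, summable steps, and bounded learners correlated with the negative gradient. Its five conclusions concern boundedness, convergence, Tikhonov risk minimization, generalization and golden-ratio stability. Under these hypotheses the limit is always zero (Proposition~\ref{prop:fail}). Our main theorem addresses the same five points.

\item \textbf{Boosting with an edge.} We use the cosine notion of edge of \citet{Grubb}, who handle nonsmooth losses by adding past fitting errors to the next target. \citet{Biau} add momentum to boosting. \citet{Lu} show that this can fail to converge, and obtain accelerated rates with corrected residuals and two learners per round. \citet{Zozoulenko} analyze Newton boosting through a related cosine. These works give sufficient conditions for particular algorithms. We take the idea of corrected targets from them, and characterize all recursions \eqref{eq:rec}.

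\item \textbf{Control and quantization.} The product of the unstable eigenvalues is known to govern quadratic stabilization under sector-bounded errors \citep{EliaMitter,FuXie} and stabilization over noisy channels \citep{Elia,Braslavsky,Freudenberg}. Our threshold is the same quantity, and its sufficiency rests on the same small-gain principle. Our algorithm is a form of noise shaping \citep{Derpich}. For stable systems, equation \eqref{eq:nu} below is equivalent to the equation by which \citet[Theorem~2]{Ohno} find the best linear filter for white quantization noise.
\end{itemize}

The results in the last group do not settle the learning problem. A weak learner's errors can be biased and dependent, so upper bounds cannot assume white noise. A booster sees $h_t$ before it chooses $\eta_t$, so lower bounds must allow it to react to the current error. We prove matching bounds, path by path, with both features present.

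\subsection{From the Spectral Radius to an Edge-Adjusted Radius}

Let $z_1,\dots,z_m$ be the eigenvalues of the companion matrix $A$, in order of decreasing modulus. For a learner with edge $\theta\in(0,1)$, put
\begin{equation}\label{eq:rho}
s=\sqrt{1-\theta^2},\qquad \rho_\theta=\max_{1\le k\le m}\big(s\,|z_1\cdots z_k|\big)^{1/k}.
\end{equation}
This number is continuous in $\theta$, and decreases from $\rho(A)$ to $0$ as $\theta$ goes from $0$ to $1$. The condition $\rho_\theta<1$ therefore admits every recursion with $\rho(A)\le1$, and every unstable recursion once the learner is accurate enough.

\subsection{Contributions}

\begin{enumerate}
\item We give necessary and sufficient conditions for stable learning and for convergence to the regularized minimizer, including the critical case $\rho_\theta=1$, together with the exact minimax rate.
\item We prove an exact variance law: to hold their average at $f$, the ensembles must fluctuate with mean square $\chi_\theta\|f\|^2$, for an explicit $\chi_\theta$. This identifies the Tikhonov parameter that a recursion induces.
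\item We solve the Fibonacci case in closed form.
\item We show that, after an arbitrarily small perturbation of the initial state, the rate $\rho_\theta$ cannot be beaten even with full knowledge and free reuse of a fixed dictionary.
\item We derive oracle inequalities that hold simultaneously for all learners with edge $\theta$.
\end{enumerate}

\subsection{Organization}

Section~2 sets up the model and Section~3 gives the algorithm. Section~4 states the main theorem, and Section~5 adds further generalization bounds. Section~6 works out examples and Section~7 discusses the scope of the results. The appendices contain the complete proofs.

\section{Recursive Flows with Weak Learners in Hilbert Spaces}

\subsection{Setup and Notation}

Let $\HH$ be a real separable reproducing kernel Hilbert space of dimension at least three, with $K(x,x)\le\kappa^2$. Unless the squared loss is named, the loss $\ell\ge0$ is convex and $L$-Lipschitz in its first argument, with $\mathbb E\,\ell(0,Y)<\infty$. For an i.i.d.\ sample $(x_i,y_i)_{i\le n}$ and $\lambda>0$, write
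\[
R(f)=\mathbb E\,\ell(f(X),Y),\qquad \Rn(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i),\qquad
F^\star=\arg\min_{f\in\HH}\big\{\Rn(f)+\lambda\|f\|^2\big\}.
\]
For any objective $\QQ$, its regularized value is
\[
\Psi_\QQ(\lambda)=\inf_{f\in\HH}\big\{\QQ(f)+\lambda\|f\|^2\big\}.
\]
A bar denotes a time average, as in $\bar F_T=\avg F_t$. A real power series $\psi(w)=\sum_{k\ge0}\psi_kw^k$ acts on sequences by $(\psi x)_t=\sum_k\psi_kx_{t-k}$. Sequences vanish for $t\le0$ unless stated otherwise. With
\[
p(w)=1-\sum_{k=1}^ma_kw^k=\prod_{j=1}^m(1-z_jw),\qquad u_t=\eta_th_t,
\]
the recursion \eqref{eq:rec} reads $pF=u$. The letter $C$ denotes constants that depend only on $p$, $\theta$ and the design parameters of the algorithm. Constants in $O(\cdot)$ may depend on the trajectory.

\subsection{Learners and Strategies}

\begin{definition}
A \emph{learner with edge $\theta$} is a rule that, given the history and a target $r\in\HH\setminus\{0\}$, returns $h\ne0$ with $\ip hr\ge\theta\|h\|\|r\|$. In round $t$, a \emph{strategy} chooses a target $r_t$, receives $h_t$, and then chooses $\eta_t\in\mathbb R$. The choice $r_t=0$ skips the round, with $\eta_t=0$. The resulting sequence $(F_t)$ is a \emph{run}. A strategy \emph{guarantees} a property if it holds against every learner with edge $\theta$.
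\end{definition}

Strategies may be nonlinear and may use the whole history. Assumptions (A3) and (A4) of \citet{Fokoue} give edge $c/B$ when the target is the negative gradient of $\Rn$. Following \citet{Lu}, we require the edge for every target. Proposition~\ref{prop:fail}(c) shows that gradient targets alone are insufficient.

\subsection{Spectral Analysis}

For $\rho>0$ let
\[
M(\rho)=\prod_{j=1}^m\max\{1,|z_j|/\rho\}=\max_{0\le k\le m}|z_1\cdots z_k|\,\rho^{-k}.
\]
By \eqref{eq:rho}, $sM(\rho)$ is less than, equal to, or greater than $1$ according as $\rho$ is greater than, equal to, or less than $\rho_\theta$. In particular, $\rho_\theta<1$ means $sM(1)<1$.

\begin{definition}[Fluctuation constant]
If $\rho_\theta\le1$, let $\nu\ge0$ solve
\begin{equation}\label{eq:nu}
\frac1{2\pi}\int_0^{2\pi}\log\big(|p(e^{i\omega})|^2+\nu\big)\,d\omega=\log\frac1{s^2}.
\end{equation}
If $\rho_\theta<1$, put $\chi_\theta=p(1)^2/\nu$.
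\end{definition}

The left side of \eqref{eq:nu} is continuous, strictly increasing and unbounded in $\nu\ge0$. By Jensen's formula it equals $2\log M(1)$ at $\nu=0$. Hence $\nu$ exists, is unique, depends continuously on $\theta$, and is positive exactly when $\rho_\theta<1$.

\begin{proposition}[Spectral factors]\label{prop:factor}
\leavevmode
\begin{enumerate}
\item[(a)] If $\rho_\theta<1$, there is a real polynomial $q$ of degree at most $m$, with $q(0)=1$ and no zero in $|w|\le1$, such that $|q|^2=s^2(|p|^2+\nu)$ on $|w|=1$.
\item[(b)] If $\rho=\rho_\theta>0$, the real polynomial
\[
q_*(w)=\prod_{|z_j|\le\rho}(1-z_jw)\prod_{|z_j|>\rho}\big(1-\rho^2w/\overline{z_j}\big)
\]
satisfies $|q_*|=s|p|$ on $|w|=1/\rho$ and $|q_*|>s|p|$ in $|w|<1/\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The Fej\'er--Riesz theorem gives a real factor $q$ with no zero in the closed disc and $q(0)>0$. The mean value property of $\log|q|$ and \eqref{eq:nu} give $q(0)=1$.

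(b) On $|w|=1/\rho$ we have $|1-\rho^2w/\overline z|=(\rho/|z|)\,|1-zw|$, so $|q_*|=|p|/M(\rho)=s|p|$. No factor of $q_*$ vanishes in the open disc. After common factors are cancelled, $sp/q_*$ is analytic on the closed disc, has modulus one on the boundary, and equals $s<1$ at the origin. The maximum principle gives the strict inequality.
\end{proof}

\section{Algorithms for Recursive Ensembles}

\subsection{Why the Steps and Targets Must Change}

Write $\varphi=(1+\sqrt5)/2$.

\begin{proposition}\label{prop:fail}
\leavevmode
\begin{enumerate}
\item[(a)] If $\rho(A)<1$ and $\eta_th_t\to0$, then $F_t\to0$.
\item[(b)] The Fibonacci recursion with $\eta_t=\varphi^{-t}$ is unbounded for every sequence of unit vectors $h_t$.
\item[(c)] Let $\dim\HH=\infty$ and $F^\star\ne0$. Whatever the recursion, no strategy with targets in $\spn\{K(x_i,\cdot)\}_{i\le n}$ guarantees $F_t\to F^\star$.
\end{enumerate}
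\end{proposition}

By (a), conclusion (iii) of \citet[Theorem~4.1]{Fokoue} holds only when $F^\star=0$. Part (b) contradicts conclusion (v) there. The span in (c) contains every subgradient of $\Rn$, so changing the step sizes alone cannot repair the theorem.

\subsection{Algorithm 1: Shaped Recursive Boosting}

The algorithm follows a \emph{pilot} sequence $(G_t)$ and feeds its past fitting errors back through a filter $\Phi(w)=1+\Phi_1w+\Phi_2w^2+\cdots$.

\begin{algorithm}[H]
\caption{Shaped Recursive Boosting}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Form the target $r_t=G_t-\sum_{k=1}^ma_kF_{t-k}+\sum_{k\ge1}\Phi_kv_{t-k}$
\STATE Obtain $h_t$ and set $\eta_t=\|r_t\|^2/\ip{r_t}{h_t}$ (skip the round if $r_t=0$)
\STATE Update $F_t$ by \eqref{eq:rec} and record the fitting error $v_t=u_t-r_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The step makes $v_t$ orthogonal to $r_t$ and gives $\|r_t\|\ge\theta\|u_t\|$. Therefore
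\begin{equation}\label{eq:alg}
\|v_t\|\le s\|u_t\|,\qquad F-G=\Phi v,\qquad u=pG+p\Phi v.
\end{equation}

\subsection{Filters and Pilots}

We use two rational filters,
\[
\Phi^{b}(w)=\frac{1-w}{(1-bw)\,q(w)}\quad(0<b<1),\qquad\qquad \Phi^*(w)=\frac1{q_*(w)}.
\]
The zero of $\Phi^b$ at $w=1$ removes any bias of the learner from the average $\bar F_T$. The parameter $b$ is always taken sufficiently close to one, as specified in \eqref{eq:b}. The filter $\Phi^*$ gives the fastest decay.

We also use two pilots. The \emph{exact pilot} is $G_t=F^\star$ for $t\ge1$, which requires solving the regularized problem first. The \emph{residual pilot} needs only one subgradient per round:
\[
G_1=0,\qquad G_{t+1}=\Big(1-\frac1t\Big)G_t-\frac{g_t}{2\lambda t},\qquad g_t\in\partial\Rn(\widetilde F_t),
\]
where $\widetilde F_t$ is the mean of the last $\lceil\sqrt t\,\rceil$ ensembles. This is the update of \citet{Pegasos}, with residuals evaluated at an ensemble.

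\section{Convergence Theory for Recursive Ensembles}

A \emph{quadratic objective} is a function $\QQ(f)=\|Sf-\xi\|^2$, where $S$ is the identity or a compact operator from $\HH$ to a Hilbert space. Examples are $\|f-F^\star\|^2$ and the empirical and population risks under squared loss. Let $\mu_1\ge\mu_2\ge\mu_3\ge0$ be the three largest eigenvalues of $S^*S$, counted with multiplicity. The minimax long-run value of $\QQ$ is
\[
V_\theta(\QQ)=\inf_{\text{strategy}}\ \sup_{\text{learner}}\ \limsup_{T\to\infty}\ \avg\QQ(F_t),
\]
where the strategy may know $\QQ$.

\begin{theorem}[Sharp convergence and generalization of recursive ensembles]\label{thm:main}
Consider \eqref{eq:rec} with any order $m$, any real coefficients, and any edge $\theta\in(0,1)$. In (i), (ii) and (v), assume $F^\star\ne0$.
\begin{enumerate}
\item[(i)] (\textbf{Boundedness}) Some strategy guarantees $\sup_t\|F_t\|<\infty$ and $\bar F_T\to F^\star$ if and only if $\rho_\theta<1$. Algorithm~\ref{alg} with $\Phi^b$ then does so, with either pilot. If $\rho_\theta>1$, there is a learner against which every nonzero run has $\limsup_t\|F_t\|^{1/t}\ge\rho_\theta$.

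\item[(ii)] (\textbf{Convergence}) Some strategy guarantees $F_t\to F^\star$ if and only if $\rho_\theta<1$ and $\sum_ka_k=1$. In that case the strategies in (i) do so, and
\[
\min_{\text{strategy}}\ \sup_{\text{learner}}\ \limsup_{t\to\infty}\|F_t-F^\star\|^{1/t}=\rho_\theta .
\]
The minimum is attained by $\Phi^*$ with the exact pilot.

\item[(iii)] (\textbf{Risk minimization}) Let $\QQ$ be a quadratic objective. If $\rho_\theta<1$, then
\[
\Psi_\QQ(\mu_3\chi_\theta)\le V_\theta(\QQ)\le\Psi_\QQ(\mu_1\chi_\theta).
\]
In particular, when $\mu_1=\mu_3$,
\[
V_\theta(\QQ)=\inf_{f\in\HH}\big\{\QQ(f)+\mu_1\chi_\theta\|f\|^2\big\}.
\]
If $\rho_\theta\ge1$, $\sum_ka_k\ne1$ and $\mu_3>0$, then $V_\theta(\QQ)=\QQ(0)$.

\item[(iv)] (\textbf{Generalization}) Let $\rho_\theta<1$, and use $\Phi^b$ with the exact pilot. With probability at least $1-\delta$, for all learners and all $T\ge1$,
\[
R(\bar F_T)\le\Psi_R(\lambda)+\varepsilon_n+\frac{CL^2\kappa^2}{\lambda T^2},\qquad
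\varepsilon_n=\frac{C_0L^2\kappa^2(1+\log(1/\delta))}{\lambda n},
\]
where $C_0$ is a universal constant.

\item[(v)] (\textbf{Golden-ratio threshold}) For the Fibonacci recursion, $\rho_\theta<1$ if and only if $\theta^2>1/\varphi$. In that case $\chi_\theta=(1-\theta^2)/(\theta^4+\theta^2-1)$. For every $\theta\in(0,1)$,
\[
\inf_{\text{strategy}}\ \sup_{\text{learner}}\ \limsup_{T\to\infty}\ \avg\frac{\|F_t-F^\star\|^2}{\|F^\star\|^2}
=\min\Big\{1,\frac{1-\theta^2}{\theta^4}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
The upper bounds apply Parseval's identity to \eqref{eq:alg}. For the lower bounds we construct a learner that puts a fraction at least $s$ of each update in a direction orthogonal to two vectors determined by the past. The first orthogonality prevents the strategy from cancelling this component, whatever step it takes. The second prevents these components from accumulating into a useful mean. The spectral factors then convert them into growth or variance. Appendix~\ref{app:proofs} gives the complete proof.
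\end{proof}

\subsection{The Variance Law and Induced Regularization}

Part (iii) follows from a statement that involves no loss function.

\begin{theorem}[Variance law]\label{thm:var}
Let $\rho_\theta<1$.
\begin{enumerate}
\item[(a)] Let $\chi>\chi_\theta$. For $b$ close enough to one, Algorithm~\ref{alg} with $\Phi^b$ and any pilot with $\sup_t\|G_t\|\le\Gamma$ guarantees
\begin{equation}\label{eq:bounded}
\|F_T\|\le C\Gamma,\qquad\Big\|\sum_{t=1}^T(F_t-G_t)\Big\|\le C\Gamma\qquad(T\ge1).
\end{equation}
If moreover $G_t\to f$, then $\limsup_T\avg\|F_t-f\|^2\le\chi\|f\|^2$, and $F_t\to f$ when $p(1)=0$.
\item[(b)] Let $\Pi$ be the orthogonal projection onto any three-dimensional subspace. There is a learner against which every bounded run satisfies
\[
\avg\|\Pi(F_t-\bar F_T)\|^2\ge\chi_\theta\|\bar F_T\|^2-O(T^{-1/2}).
\]
\end{enumerate}
\end{theorem}

For a quadratic objective we have the identity
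\begin{equation}\label{eq:biasvar}
\avg\QQ(F_t)=\QQ(\bar F_T)+\avg\|S(F_t-\bar F_T)\|^2 .
\end{equation}
By the variance law, its last term acts as a ridge penalty on $\bar F_T$. Equivalences between injected noise and Tikhonov penalties are classical \citep{Bishop}. Here the recursion and the edge determine the size of the penalty.

\begin{remark}[Optimality forces the Tikhonov minimizer]
Suppose $\mu_1=\mu_3$ and $\lambda_\theta=\mu_1\chi_\theta>0$. Let $f_\theta$ minimize $\QQ+\lambda_\theta\|\cdot\|^2$. Apply (b) to the span of three leading eigenvectors of $S^*S$. By \eqref{eq:biasvar} and strong convexity, every bounded run against that learner satisfies
\[
\avg\QQ(F_t)\ge V_\theta(\QQ)+\lambda_\theta\|\bar F_T-f_\theta\|^2-O(T^{-1/2}).
\]
Such a run can be nearly optimal only if its average is eventually near $f_\theta$.
\end{remark}

\subsection{Spectral Structure of Second-Order Recursions}

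\begin{proposition}\label{prop:two}
For $(a_1,a_2)=(\beta,\gamma)$ we have $\rho_\theta=\max\{s\rho(A),\sqrt{s|\gamma|}\}$. If $\rho_\theta<1$, then
\[
\chi_\theta=\frac{(1-\beta-\gamma)^2}{\nu},\qquad
\nu=\theta^2(1-\gamma^2s^2)\Big(\frac1{s^2}-\frac{\beta^2}{(1-\gamma s^2)^2}\Big).
\]
\end{proposition}

\subsection{Fixed Dictionaries}

The lower bounds above use a learner that reacts to the run. For stability under perturbation of the initial state, a fixed class of base learners gives the same obstruction.

\begin{theorem}\label{thm:dict}
Let $\dim\HH=\infty$ and $\rho_\theta>0$, and let $f\in\HH$ satisfy $p(1)f=0$. There is a countable set $\mathcal D$ of unit vectors, with $\sup_{h\in\mathcal D}\ip hr\ge\theta\|r\|$ for all $r$, that has the following property. For every $\epsilon>0$ there are initial values $F_0,\dots,F_{1-m}$ of norm $\epsilon$ and a constant $c>0$ such that all sequences $h_t\in\mathcal D$ and $\eta_t\in\mathbb R$ give
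\[
\max_{T-m<t\le T}\|F_t-f\|\ge c\,\rho_\theta^{\,T}\qquad(T\ge1).
\]
\end{theorem}

The sequences may be planned in advance and may repeat elements of $\mathcal D$. With $f=0$ and $\rho_\theta>1$, all of them diverge. The proof is a Gram-determinant counterpart of the volume argument behind data-rate theorems in control \citep{Tatikonda}.

\section{Generalization Bounds for Recursive Ensembles}

Our only statistical input is Theorem~1 of \citet{Sridharan}. For a convex $L$-Lipschitz loss and $K(x,x)\le\kappa^2$, it gives a universal constant $C_0$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:sss}
R(F^\star)+\lambda\|F^\star\|^2\le\Psi_R(\lambda)+\varepsilon_n .
\end{equation}
This event does not involve the learner. We therefore need no stability or complexity assumption on the base learners.

\begin{theorem}\label{thm:gen}
Let $\rho_\theta<1$. On the event \eqref{eq:sss}, Algorithm~\ref{alg} guarantees the following.
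\begin{enumerate}
\item[(a)] With $\Phi^b$ and the residual pilot,
$R(\bar F_T)\le\Psi_R(\lambda)+\varepsilon_n+CL^2\kappa^2/(\lambda T^{1/4})$.
\item[(b)] If $\sum_ka_k=1$, then with $\Phi^*$ and the exact pilot, for every $\rho>\rho_\theta$,
\[
R(F_T)\le\Psi_R(\lambda)+\varepsilon_n+C_\rho L^2\kappa^2\rho^{2T}/\lambda .
\]
\item[(c)] Suppose $\partial_z\ell(z,y)$ is $2\Lambda$-Lipschitz in $z$, and let $\mu_1=\sup_{\|f\|=1}\mathbb Ef(X)^2$. If $\lambda>\Lambda\mu_1\chi_\theta$, then with $\Phi^b$ and either pilot,
\[
\limsup_{T\to\infty}\avg R(F_t)\le\Psi_R(\lambda)+\varepsilon_n .
\]
\end{enumerate}
\end{theorem}

If $R$ has a minimizer in $\HH$, the choice $\lambda\asymp n^{-1/2}$ gives excess risk $O(n^{-1/2})$. Theorem~\ref{thm:main}(iv) reaches it in $O(\sqrt n)$ rounds, and part (b) in $O(\log n)$ rounds.

\begin{remark}[Sharpness]
Part (c) also holds for the squared loss with $|Y|\le1$ and the exact pilot, with $\Lambda=1$ and $L=2(1+\kappa/\sqrt\lambda)$. To see this, continue the loss linearly where $|z-y|>L/2$. For both losses, the empirical and population regularized minimizers lie in the ball of radius $\lambda^{-1/2}$, where the losses agree. So \eqref{eq:sss} holds and the proof applies unchanged. Conversely, Theorem~\ref{thm:main}(iii) shows that no strategy guarantees less than $\Psi_R(\mu_3\chi_\theta)$, even if it knows the distribution. When $\mu_1=\mu_3$, the two bounds meet as $n\to\infty$ and then $\lambda\downarrow\mu_1\chi_\theta$.
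\end{remark}

\section{Worked Examples}

\paragraph{Heavy-ball ensembles.} For $(a_1,a_2)=(1+\alpha,-\alpha)$ the eigenvalues are $1$ and $\alpha$. Convergence can be guaranteed exactly when $|\alpha|<1/s$, a range that includes momentum above one. For $|\alpha|\le1$ the minimax rate is $\max\{s,\sqrt{s|\alpha|}\}$.

\paragraph{Shrinkage.} For $m=1$ and $0\le a_1=\beta<1$, every edge is admissible, and
\[
\chi_\theta=\frac{s^2(1-\beta)^2}{\theta^2(1-s^2\beta^2)} .
\]

\paragraph{Fibonacci ensembles.} The critical edge is $\varphi^{-1/2}\approx0.786$. Above it, $q(w)=1-s^2w^2$. Below it, a learner can force every nonzero run to grow at rate at least $s\varphi$. In linear least squares with isotropic covariates, the excess risk is a multiple of a squared distance. At $\theta=0.9$, the minimax long-run excess risk of the Fibonacci ensembles is therefore about $29\%$ of that of the zero predictor, even with unlimited data. Their running average is not subject to this floor.

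\paragraph{Tribonacci ensembles.} For $a_1=a_2=a_3=1$, the only eigenvalue outside the unit disc is $\tau\approx1.839$. The critical edge is $\sqrt{1-\tau^{-2}}=\tau-1\approx0.839$.

\section{Coda: Memory, Accuracy, and Regularization}

The golden ratio is indeed a stability threshold for Fibonacci ensembles, and the quantity it constrains is the accuracy of the base learner. Tikhonov regularization also arises from the recursion. When the coefficients do not sum to one, the learner must keep supplying $p(1)f$ to hold the ensemble near $f$, so its errors never vanish and are proportional to $\|f\|$.

The results have definite limits. The edge is measured in the norm of $\HH$ and is required for corrected targets. The rates count calls to the learner and ignore the cost of the exact pilot. The lower bounds concern the whole run, and do not restrict a single ensemble at a horizon fixed in advance. Finally, when $\mu_3<\mu_1$, Theorem~\ref{thm:main}(iii) only brackets the minimax risk, and we leave its exact value open.

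\appendix

\section{Complete Proofs}\label{app:proofs}

The proofs use four lemmas from Appendix~\ref{app:lemmas}. Those lemmas do not depend on this appendix.

\subsection{Proof of Proposition~\ref{prop:fail}}

(a) We have $F=(1/p)u$. The Taylor coefficients $c_k$ of $1/p$ are absolutely summable and $u_t\to0$, so $F_t\to0$.

(b) The sequence $Z_t=F_t+F_{t-1}/\varphi$ satisfies $Z_t=\varphi Z_{t-1}+u_t$. Hence
\[
\varphi^{-T}\|Z_T\|=\Big\|\sum_{t=1}^T\varphi^{-2t}h_t\Big\|\ge\varphi^{-2}-\sum_{t\ge2}\varphi^{-2t}=\varphi^{-4}.
\]

(c) Take orthonormal vectors $e_1,e_2,\dots$ orthogonal to all $K(x_i,\cdot)$. By the representer theorem they are orthogonal to $F^\star$. Let the learner return $h_t=\theta r_t/\|r_t\|+se_t$. Then
\[
\ip{F_T-F^\star}{e_t}=s\eta_tc_{T-t}\qquad(t\le T).
\]
Suppose $F_T\to F^\star$. Taking $t=T$ gives $\eta_T\to0$. Some $\eta_t$ is nonzero, and fixing that $t$ gives $c_k\to0$. A rational function whose Taylor coefficients tend to zero has no pole in the closed unit disc, so $\rho(A)<1$. Part (a) now gives $F^\star=0$, a contradiction. \qed

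\subsection{Proof of Proposition~\ref{prop:two}}

The formula for $\rho_\theta$ follows from $|z_1z_2|=|\gamma|$. Write $q=1+q_1w+q_2w^2$. Since $q$ has no zero in the closed disc, $|q_2|<1$. Comparing Fourier coefficients in $|q|^2=s^2(|p|^2+\nu)$ gives
\[
q_2=-s^2\gamma,\qquad q_1(1+q_2)=-s^2\beta(1-\gamma),\qquad 1+q_1^2+q_2^2=s^2(1+\beta^2+\gamma^2+\nu).
\]
Therefore
\[
\nu=\frac{\theta^2(1-\gamma^2s^2)}{s^2}+\beta^2\,\frac{s^2(1-\gamma)^2-(1-\gamma s^2)^2}{(1-\gamma s^2)^2}.
\]
The last numerator equals $-\theta^2(1-\gamma^2s^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

\paragraph{Part (a).} Choose $\nu'\in(0,\nu)$ with $p(1)^2/\nu'\le\chi$. On the unit circle $|1-w|/|1-bw|\le2/(1+b)$. So for all $b$ close enough to one,
\begin{equation}\label{eq:b}
s^2|\Phi^b|^2\big(|p|^2+\nu'\big)\le\Big(\frac2{1+b}\Big)^2\,\frac{|p|^2+\nu'}{|p|^2+\nu}\le1\qquad(|w|=1).
\end{equation}
In particular $s|p\Phi^b|<1$ on the circle. By continuity and the maximum principle, this remains true on $|w|\le1/\rho$ for some $\rho<1$. Put $E=F-G$. Lemma~\ref{lem:track} gives
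\begin{equation}\label{eq:iss}
\|E_T\|^2+\|v_T\|^2\le C\sum_{t=1}^T\rho^{2(T-t)}\|(pG)_t\|^2\le C\Gamma^2 .
\end{equation}
The partial sums of $E=\Phi^bv$ are obtained by applying $1/((1-bw)q)$ to $v$. This series has absolutely summable coefficients, which proves \eqref{eq:bounded}.

Now let $G_t\to f$, so that $(pG)_t\to p(1)f$. If $p(1)=0$, then \eqref{eq:iss} gives $E_t\to0$. In general, apply Parseval's identity to $v$ truncated after time $T$, and use \eqref{eq:b} and \eqref{eq:alg}:
\[
\sum_{t=1}^T\big(\|(pE)_t\|^2+\nu'\|E_t\|^2\big)\le s^{-2}\sum_{t=1}^T\|v_t\|^2\le\sum_{t=1}^T\|(pE)_t+(pG)_t\|^2 .
\]
Expanding the last square gives
\[
\nu'\,\avg\|E_t\|^2\le\avg\Big(\|(pG)_t\|^2+2\ip{(pE)_t}{(pG)_t}\Big).
\]
The sequence $pE$ is bounded and has bounded partial sums, and $pG$ converges. So the average of the inner products tends to zero, and the right side tends to $p(1)^2\|f\|^2$. Since $E$ is bounded and $G_t\to f$, the claim follows.

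\paragraph{Part (b).} Apply Lemma~\ref{lem:var}. For a bounded run, $D_T=O(1)$ and $\bar u_T=p(1)\bar F_T+O(1/T)$. \qed

\subsection{Convergence of the Residual Pilot}\label{app:pilot}

Let $\rho_\theta<1$, use $\Phi^b$, and put $\Gamma=L\kappa/(2\lambda)$. We show that
\begin{equation}\label{eq:pilot}
\|G_t\|\le\Gamma,\qquad\|G_t-F^\star\|\le C\Gamma t^{-1/4}.
\end{equation}
Every subgradient of $\Rn$ has norm at most $L\kappa$, and $G_{t+1}=-(2\lambda t)^{-1}\sum_{k\le t}g_k$. Hence $\|G_t\|\le\Gamma$ and $\|G_{t+1}-G_t\|\le2\Gamma/t$. The bound \eqref{eq:bounded} holds path by path, so it applies to this pilot. Averaging over the last $\lceil\sqrt t\,\rceil$ rounds gives $\|\widetilde F_t-G_t\|\le C\Gamma t^{-1/2}$.

Let $\Delta_t=G_t-F^\star$ and $g^\star=-2\lambda F^\star\in\partial\Rn(F^\star)$. Then
\[
G_{t+1}-G_t=-\frac1t\Big(\Delta_t+\frac{g_t-g^\star}{2\lambda}\Big).
\]
Monotonicity of subgradients gives $\ip{g_t-g^\star}{\widetilde F_t-F^\star}\ge0$. It follows that $\ip{g_t-g^\star}{\Delta_t}/(2\lambda)\ge-C\Gamma^2t^{-1/2}$, and hence
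\[
\|\Delta_{t+1}\|^2\le(1-2/t)\|\Delta_t\|^2+C\Gamma^2t^{-3/2}.
\]
Multiply by $t(t-1)$ and sum over $2\le t\le T$. The sum telescopes to $T(T-1)\|\Delta_{T+1}\|^2\le C\Gamma^2T^{3/2}$. Together with $\|\Delta_t\|\le2\Gamma$, this proves \eqref{eq:pilot}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use the learners $\mathcal L(\widetilde q,W,f)$ and the notation of Lemma~\ref{lem:learner}.

\paragraph{Part (i): Boundedness.}
Sufficiency follows from \eqref{eq:bounded} and \eqref{eq:pilot}.

Let $\rho=\rho_\theta\ge1$. Use $\mathcal L(q_*,W,0)$ for any three-dimensional $W$, and put
\begin{equation}\label{eq:energy}
\mathcal E_T=\sum_{t\le T}\rho^{-2t}\big(s^{-2}\|\zeta_t\|^2-\|\Pi u_t\|^2\big).
\end{equation}
Every term is nonnegative by \eqref{eq:key}. In a nonzero run, let $t_0$ be the first time with $u_{t_0}\ne0$. Then $\zeta_{t_0}=\Pi u_{t_0}$, and this vector is nonzero by \eqref{eq:key}. Since $s<1$,
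\begin{equation}\label{eq:positive}
\mathcal E_T\ge\mathcal E_{t_0}>0\qquad(T\ge t_0).
\end{equation}
Lemma~\ref{lem:parseval} gives $\mathcal E_T\le C\rho^{-2T}\sum_{T-m<t\le T}\|F_t\|^2$, which proves the growth claim.

For necessity, let $\rho_\theta\ge1$. A learner with a larger edge also has edge $\theta$, so we may increase $\theta$ until $\rho_\theta=1$. We show that every bounded run against $\mathcal L(q_*,W,0)$ has $\bar F_T\to0$.

If $p(1)\ne0$, Lemma~\ref{lem:var} with $\nu=0$ gives $\bar u_T\to0$. Since $\bar u_T=p(1)\bar F_T+O(1/T)$, the claim follows.

If $p(1)=0$, write $p=p_+p_0$ and $q_*=q_+p_0$, where $p_0=\prod_{|z_j|\le1}(1-z_jw)$. Put $U=p_0X$, so that $\zeta=q_+U$ and $\Pi u=p_+U$. We have $|q_+|=s|p_+|$ on the unit circle, so \eqref{eq:key} and Lemma~\ref{lem:parseval} give
\begin{equation}\label{eq:critical}
s^{-2}\sum_{t=1}^T\|d_t\|^2\le\mathcal E_T\le C\sum_{T-m<t\le T}\|U_t\|^2=O(1).
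\end{equation}
Thus $(d_t)$ is square summable. Cauchy--Schwarz applied to its tails gives $\sum_{t\le T}d_t=o(\sqrt T)$. Since $q_*(1)=0$ and $X$ is bounded, $\sum_{t\le T}\zeta_t=O(1)$. Therefore $N_T=\sum_{t\le T}(\zeta_t-d_t)=o(\sqrt T)$, and \eqref{eq:N} gives $\sum_{t\le T}\|\zeta_t\|^2=o(T)$.

The polynomial $q_+$ has no zero in the closed unit disc, so $U=(1/q_+)\zeta$ also satisfies $\sum_{t\le T}\|U_t\|^2=o(T)$. For a nonzero run, \eqref{eq:positive} and \eqref{eq:critical} force this sum to grow at least linearly. Hence the only bounded run is zero.

\paragraph{Part (ii): Convergence.}
Suppose $F_t\to F^\star$ is guaranteed. Part (i) gives $\rho_\theta<1$. Theorem~\ref{thm:var}(b) then gives $\chi_\theta\|F^\star\|^2\le0$, so $p(1)=0$. Conversely, under these two conditions Theorem~\ref{thm:var}(a) and \eqref{eq:pilot} give convergence with either pilot.

For the rate, note that $1$ is an eigenvalue, so $\rho_\theta\ge s>0$. With the exact pilot, $(pG)_t=0$ for $t>m$. By Proposition~\ref{prop:factor}(b), Lemma~\ref{lem:track} applies to $\Phi^*$ for every $\rho>\rho_\theta$. It yields
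\begin{equation}\label{eq:rate}
\|F_T-F^\star\|\le C_\rho\,\rho^T\|F^\star\| .
\end{equation}

For the lower bound let $\rho=\rho_\theta$, and use $\mathcal L(q_*,W,F^\star)$ with $F^\star\in W$. Now $X_t=-F^\star$ for $t\le0$. Since $\rho<1$, the sum \eqref{eq:energy} converges and Lemma~\ref{lem:parseval} applies. The terms with $t\ge1$ are nonnegative by \eqref{eq:key}. For $t\le0$ we have $u_t=0$ and $\zeta_t=-q_*(1)F^\star$, and $q_*(1)\ne0$ by Proposition~\ref{prop:factor}(b). Keeping only the term $t=0$, we find that every run satisfies
\[
s^{-2}q_*(1)^2\|F^\star\|^2\le\mathcal E_T\le C\rho^{-2T}\sum_{T-m<t\le T}\|F_t-F^\star\|^2 .
\]
Hence $\limsup_t\|F_t-F^\star\|^{1/t}\ge\rho_\theta$.

\paragraph{Part (iii): Risk minimization.}
Let $\rho_\theta<1$. Fix $f$ and $\chi>\chi_\theta$, and use the constant pilot $f$. By Theorem~\ref{thm:var}(a) and \eqref{eq:biasvar}, the long-run value is at most $\QQ(f)+\mu_1\chi\|f\|^2$. The infimum over $f$ and $\chi$ is the upper bound.

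The lower bound is trivial if $\mu_3\chi_\theta=0$, so assume $\mu_3>0$ and $p(1)\ne0$. Let $W$ be spanned by three leading eigenvectors of $S^*S$. Then $\|Sg\|^2\ge\mu_3\|\Pi g\|^2$ for all $g$. Consider any run against $\mathcal L(q,W,0)$ with finite long-run value; it need not be bounded. We have $\avg\|SF_t\|^2=O(1)$, and so
\[
\|SF_t\|=O(\sqrt t),\qquad\|S\bar F_T\|=O(1),\qquad\avg\|X_t\|^2=O(1).
\]
Put $f_T=\bar u_T/p(1)$. The vector $T(f_T-\bar F_T)$ is a fixed linear combination of the last $m$ ensembles. Hence $\|S(f_T-\bar F_T)\|=O(T^{-1/2})$ and $\QQ(\bar F_T)=\QQ(f_T)+O(T^{-1/2})$. By \eqref{eq:biasvar} and Lemma~\ref{lem:var},
\[
\avg\QQ(F_t)\ge\QQ(f_T)+\mu_3\chi_\theta\|f_T\|^2-O(D_T/T)-O(T^{-1/2}).
\]
The first two terms on the right sum to at least $\Psi_\QQ(\mu_3\chi_\theta)$. The averages of $\|X_t\|^2$ are bounded, so $D_T$ is bounded along a subsequence. Passing to that subsequence proves the lower bound.

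Finally let $\rho_\theta\ge1$, $p(1)\ne0$ and $\mu_3>0$. Choose $\theta_c\ge\theta$ with $\rho_{\theta_c}=1$. As $\theta'\downarrow\theta_c$ we have $\rho_{\theta'}<1$ and $\chi_{\theta'}\to\infty$. Since $\QQ(f)\ge\QQ(0)-2\|S^*\xi\|\|f\|$,
\[
V_\theta(\QQ)\ge V_{\theta'}(\QQ)\ge\Psi_\QQ(\mu_3\chi_{\theta'})\ge\QQ(0)-\frac{\|S^*\xi\|^2}{\mu_3\chi_{\theta'}}\longrightarrow\QQ(0).
\]
The strategy with all steps zero attains $\QQ(0)$.

\paragraph{Part (iv): Generalization.}
The risk $R$ is $L\kappa$-Lipschitz on $\HH$. So $\|g-F^\star\|\le\epsilon\|F^\star\|$ implies
\begin{equation}\label{eq:young}
R(g)\le R(F^\star)+L\kappa\epsilon\|F^\star\|\le R(F^\star)+\lambda\|F^\star\|^2+\frac{L^2\kappa^2\epsilon^2}{4\lambda}.
\end{equation}
By \eqref{eq:bounded}, we may take $g=\bar F_T$ and $\epsilon=C/T$. Now apply \eqref{eq:sss}.

\paragraph{Part (v): Golden-ratio threshold.}
Proposition~\ref{prop:two} with $\beta=\gamma=1$ gives $\rho_\theta=\max\{s\varphi,\sqrt s\}$. This is below one exactly when $\theta^2>1-\varphi^{-2}=1/\varphi$. In that case $\nu=\theta^4/s^2-1$ and $\chi_\theta=1/\nu$. Apply (iii) to $\QQ(f)=\|f-F^\star\|^2$, for which $\mu_1=\mu_3=1$:
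\[
V_\theta(\QQ)=\frac{\chi_\theta}{1+\chi_\theta}\|F^\star\|^2=\frac{1-\theta^2}{\theta^4}\|F^\star\|^2 .
\]
If $\theta^2\le1/\varphi$, then $(1-\theta^2)/\theta^4\ge1$, and (iii) gives $V_\theta(\QQ)=\|F^\star\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:dict}}

Take an orthonormal basis $(e_j)_{j\ge0}$ with $f\in\spn\{e_0\}$. For $j>m$ choose unit vectors $r^{(j)}\in\spn\{e_0,\dots,e_{j-1}\}$ that together are dense in the unit sphere. To do so, enumerate a dense set of finitely supported unit vectors and insert copies of $e_0$ where needed. Put
\[
\mathcal D=\{\theta r^{(j)}+se_j:\ j>m\},\qquad F_{1-j}=\epsilon e_j\quad(1\le j\le m).
\]
Density gives $\sup_{h\in\mathcal D}\ip hr\ge\theta\|r\|$ for all $r$.

Let $\mathbf Z_t=(F_t-f,\dots,F_{t-m+1}-f)^\top$. Since $p(1)f=0$, we have $\mathbf Z_t=A\mathbf Z_{t-1}+(u_t,0,\dots,0)^\top$. Put $\rho=\rho_\theta$, and let $k$ be the number of eigenvalues of modulus greater than $\rho$. Since $M(\rho)=1/s>1$, we have $k\ge1$. The real invariant subspace of $A^\top$ belonging to these eigenvalues gives a real $k\times m$ matrix $J$ of rank $k$ and a $k\times k$ matrix $A_+$ with
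\[
JA=A_+J,\qquad|\det A_+|=\rho^kM(\rho)=\rho^k/s .
\]

Write $\vol$ for the square root of the Gram determinant of a list of vectors. The entries of $\mathbf Z_0$ are linearly independent, so $\vol(J\mathbf Z_0)>0$. Let $\mathbf h$ list the distinct elements of $\mathcal D$ used up to time $T$, in order of increasing index $j$. There are at most $T$ of them. Each lies at distance at least $s$ from the span of $e_0,\dots,e_m$ and its predecessors in the list. Hence
\[
\vol(J\mathbf Z_0,\mathbf h)\ge s^T\vol(J\mathbf Z_0).
\]
The entries of $J\mathbf Z_T-(A_+)^TJ\mathbf Z_0$, where the exponent is the $T$th power, lie in the span of $\mathbf h$. Therefore
\[
\vol(J\mathbf Z_T,\mathbf h)=|\det A_+|^T\vol(J\mathbf Z_0,\mathbf h)\ge\rho^{kT}\vol(J\mathbf Z_0).
\]
By Hadamard's inequality, the left side is at most $\big(C\max_{T-m<t\le T}\|F_t-f\|\big)^k$. Taking $k$th roots completes the proof. \qed

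\subsection{Proof of Theorem~\ref{thm:gen}}

(a) By \eqref{eq:bounded} and \eqref{eq:pilot}, $\|\bar F_T-F^\star\|\le CL\kappa/(\lambda T^{1/4})$. Use the Lipschitz property of $R$ and \eqref{eq:sss}.

(b) Combine \eqref{eq:rate}, \eqref{eq:young} and \eqref{eq:sss}.

(c) Choose $\chi>\chi_\theta$ with $\Lambda\mu_1\chi\le\lambda$, and choose $b$ as in Theorem~\ref{thm:var}(a). Smoothness gives
\[
R(F_t)\le R(F^\star)+\ip{\nabla R(F^\star)}{F_t-F^\star}+\Lambda\mu_1\|F_t-F^\star\|^2 .
\]
Average over $t\le T$. The linear term tends to zero because $\bar F_T\to F^\star$. The last term has upper limit at most $\lambda\|F^\star\|^2$. Now apply \eqref{eq:sss}. \qed

\section{Auxiliary Lemmas}\label{app:lemmas}

Parseval's identity for $\HH$-valued sequences follows from the scalar identity, applied to each coordinate in an orthonormal basis. In the first two lemmas, $C$ may also depend on $\rho$ and on the filters involved.

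\begin{lemma}[Tracking]\label{lem:track}
Let $\rho>0$. Suppose $\Phi$ is analytic near the disc $|w|\le1/\rho$ and $s|p\Phi|<1$ on that disc. Then every run of Algorithm~\ref{alg} satisfies
\[
\|F_T-G_T\|^2+\|v_T\|^2\le C\sum_{t=1}^T\rho^{2(T-t)}\|(pG)_t\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\|x\|_T^2=\sum_{t=1}^T\rho^{2(T-t)}\|x_t\|^2$ and $\|\psi\|_\infty=\max_{|w|=1/\rho}|\psi(w)|$. For $\psi$ analytic near the disc, truncating $x$ after time $T$ and applying Parseval's identity gives $\|\psi x\|_T\le\|\psi\|_\infty\|x\|_T$. By \eqref{eq:alg},
\[
\|v\|_T\le s\|pG\|_T+s\|p\Phi\|_\infty\|v\|_T,\qquad\|F-G\|_T\le\|\Phi\|_\infty\|v\|_T .
\]
Since $s\|p\Phi\|_\infty<1$, both $\|v\|_T$ and $\|F-G\|_T$ are at most $C\|pG\|_T$.
\end{proof}

\begin{lemma}[Truncated Parseval identity]\label{lem:parseval}
Let $\widetilde p,\widetilde q$ be real polynomials of degree at most $m$ with $s^{-2}|\widetilde q|^2=|\widetilde p|^2+\widetilde\nu$ on $|w|=1/\rho$, for a constant $\widetilde\nu\ge0$. Let $(X_t)_{t\le T}$ satisfy $\sum_{t\le T}\rho^{-2t}\|X_t\|^2<\infty$. Then
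\[
\sum_{t\le T}\rho^{-2t}\Big(s^{-2}\|(\widetilde qX)_t\|^2-\|(\widetilde pX)_t\|^2-\widetilde\nu\|X_t\|^2\Big)\le C\rho^{-2T}\sum_{T-m<t\le T}\|X_t\|^2 .
\]
\end{lemma}

\begin{proof}
Set $X_t=0$ for $t>T$. By Parseval's identity, the same sum taken over all $t\in\mathbb Z$ is zero. The terms with $t>T+m$ vanish. Those with $T<t\le T+m$ involve only $X_{T-m+1},\dots,X_T$.
\end{proof}

\begin{lemma}[An opposing learner]\label{lem:learner}
Let $W$ be a three-dimensional subspace with orthogonal projection $\Pi$. Let $f\in W$ satisfy $p(1)f=0$, and let $\widetilde q$ be a real polynomial with $\widetilde q(0)=1$. For all $t\in\mathbb Z$ put $X_t=\Pi F_t-f$, so that $pX=\Pi u$, and put $\zeta=\widetilde qX$. There is a learner $\mathcal L(\widetilde q,W,f)$ with edge $\theta$ such that every run admits vectors $d_t$ with
\begin{equation}\label{eq:key}
s^{-2}\|\zeta_t\|^2\ge\|u_t\|^2+s^{-2}\|d_t\|^2\qquad(t\ge1),
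\end{equation}
for which $N_T=\sum_{t=1}^T(\zeta_t-d_t)$ satisfies
\begin{equation}\label{eq:N}
\|N_T\|^2=\sum_{t=1}^T\big(\|\zeta_t\|^2-\|d_t\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
We first show that for every $r\ne0$ and every unit vector $e$ there is a unit vector $h$ with
\begin{equation}\label{eq:geom}
\ip hr\ge\theta\|r\|,\qquad|\ip he|\ge s .
\end{equation}
Replacing $e$ by $-e$ if necessary, assume that the angle between $r$ and $e$ is at most $\pi/2$. If it is at most $\arccos\theta$, take $h=e$. Otherwise rotate $r/\|r\|$ towards $e$ through the angle $\arccos\theta$. The remaining angle to $e$ is at most $\pi/2-\arccos\theta$, whose cosine is $s$.

The polynomial $\widetilde q-p$ has no constant term. So the vector $\zeta_t-\Pi u_t=((\widetilde q-p)X)_t$ is known before round $t$. The learner picks a unit vector $e_t\in W$ orthogonal to this vector and to $N_{t-1}$, which is possible because $\dim W=3$. It answers the target with a vector satisfying \eqref{eq:geom} for $e=e_t$.

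Whatever step is then chosen, and also if the round is skipped, the number
\[
\sigma_t=\ip{\zeta_t}{e_t}=\ip{u_t}{e_t}
\]
satisfies $|\sigma_t|\ge s\|u_t\|$. Put $d_t=\zeta_t-\sigma_te_t$. Then $\|\zeta_t\|^2=\sigma_t^2+\|d_t\|^2$, which gives \eqref{eq:key}. Also $N_t=N_{t-1}+\sigma_te_t$ with $e_t\perp N_{t-1}$. Hence $\|N_T\|^2=\sum_{t=1}^T\sigma_t^2$, which is \eqref{eq:N}.
\end{proof}

\begin{lemma}[Variance inequality]\label{lem:var}
Let $\rho_\theta\le1$. When $\rho_\theta=1$, take $q=q_*$ and $\nu=0$. Against $\mathcal L(q,W,0)$, every run with $\avg\|X_t\|^2=O(1)$ satisfies
\[
\nu\,\avg\|X_t-\bar X_T\|^2\ge\|\bar u_T\|^2-\frac{CD_T}{T}-O(T^{-1/2}),\qquad D_T=\sum_{T-m<t\le T}\|X_t\|^2 .
\]
\end{lemma}

\begin{proof}
The hypothesis gives $\|X_t\|=O(\sqrt t)$, $\|\bar X_T\|=O(1)$ and $\sum_{t\le T}\|\zeta_t\|^2=O(T)$. By \eqref{eq:N}, $\|N_T\|=O(\sqrt T)$. Averaging the identities $\Pi u=pX$ and $\zeta=qX$ therefore gives
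\begin{equation}\label{eq:means}
\Pi\bar u_T=p(1)\bar X_T+O(T^{-1/2}),\qquad
\bar d_T=\bar\zeta_T-N_T/T=q(1)\bar X_T+O(T^{-1/2}).
\end{equation}
Now apply, in turn, Lemma~\ref{lem:parseval} with $\rho=1$, inequality \eqref{eq:key}, Jensen's inequality, and \eqref{eq:means}:
\begin{align*}
\nu\,\avg\|X_t\|^2+\frac{CD_T}T
&\ge\avg\big(s^{-2}\|\zeta_t\|^2-\|\Pi u_t\|^2\big)\\
&\ge\avg\big(\|u_t-\Pi u_t\|^2+s^{-2}\|d_t\|^2\big)\\
&\ge\|\bar u_T\|^2-\|\Pi\bar u_T\|^2+s^{-2}\|\bar d_T\|^2\\
&=\|\bar u_T\|^2+\big(s^{-2}q(1)^2-p(1)^2\big)\|\bar X_T\|^2+O(T^{-1/2}).
\end{align*}
By Proposition~\ref{prop:factor}, the coefficient of $\|\bar X_T\|^2$ equals $\nu$. Subtracting $\nu\|\bar X_T\|^2$ from both sides proves the lemma.
\end{proof}

\end{document}
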